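\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\spca}{\textsc{spca}}
\newcommand{\sse}{\textsc{sse}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\vv}{\mathbf v}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\ee}{\mathrm e}
\newcommand{\Exp}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Inapproximability of Sparse PCA\\ on Bounded-Degree Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under the Small-Set Expansion Hypothesis, we determine the approximation threshold of sparse PCA on matrices with at most $\Delta$ off-diagonal non-zeros per row, for every $\Delta\ge3$. It is $2\sqrt{\Delta-1}/\Delta$ for adjacency matrices and $4\sqrt{\Delta-1}/(\Delta+2\sqrt{\Delta-1})$ for positive semidefinite matrices. If constant slack in the sparsity is allowed, beating the first threshold is equivalent to solving the search form of small-set expansion. Assuming only P$\ne$NP, there is no PTAS even for $\Delta=3$.
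\end{abstract}

\section{Introduction}

Principal components analysis summarizes a covariance matrix by its top eigenvector. Sparse PCA (\spca) lets this vector use only $r$ of the variables, so that it can be interpreted. On an adjacency matrix, \spca{} asks for the $r$-vertex subgraph of largest spectral radius. Magdon-Ismail~\cite{M} used this to show that \spca{} has no FPTAS unless P=NP, and no constant-factor approximation if planted cliques are hard to find. Both arguments need cliques, and hence degrees, that grow with the input. We find exactly how much of the hardness remains when each variable interacts with only $\Delta$ others.

The \emph{graph} of a symmetric matrix $S$ joins $i\ne j$ when $S_{ij}\neq0$. The \emph{degree} of $S$ is the maximum degree of this graph. Fix $\Delta\ge3$ and let $\rho=2\sqrt{\Delta-1}$.
\begin{center}
\fbox{\begin{minipage}{0.82\textwidth}
\begin{description}\itemsep-3pt
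\item[Problem:] bounded-degree \spca
\item[Input:] Rational symmetric $S$ from one of the classes below; sparsity $r\ge1$.
\item[Goal:] Maximize $\vv\T S\vv$ subject to $\|\vv\|=1$ and $\|\vv\|_0\le r$.
\end{description}
\end{minipage}}

\bigskip
\begin{tabular}{lp{0.47\textwidth}cc}
Class & Input & Threshold $\alpha^*$ & $\Delta=3$\\ \hline
graph & $S$ entrywise non-negative, degree $\le\Delta$ & $\rho/\Delta$ & $0.9428\ldots$\\
covariance & $S$ positive semidefinite, degree $\le\Delta$ & $2\rho/(\Delta+\rho)$ & $0.9705\ldots$\\
data & $S=X\T X$, where $X$ has at most $\Delta$ non-zeros in each row and column & $\rho^2/\Delta^2$ & $8/9$
\end{tabular}
\end{center}
Write $\opt(S,r)$ for the maximum. An \emph{$(\alpha,C)$-approximation} outputs a unit vector $\vv$ with $\|\vv\|_0\le Cr$ and $\vv\T S\vv\ge\alpha\,\opt(S,r)$. An $\alpha$-approximation is the case $C=1$.

In each class, every ratio below $\alpha^*$ is achieved by searching over supports of constant size (Theorem~\ref{thm:local}). Our main result is that any ratio above $\alpha^*$, with any constant $C$, solves small-set expansion (Theorem~\ref{thm:main}). For adjacency matrices we also prove the converse (Theorem~\ref{thm:converse}). So a lower bound of this strength must be conditional until the hardness of small-set expansion is itself proved.

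The closest earlier work is by Chan, Papailiopoulos and Rubinstein~\cite{CPR}. For positive semidefinite matrices with no degree bound, they exclude a PTAS unless P=NP, and every constant factor under the Small-Set Expansion Hypothesis. Lower bounds that grow with $r$ are studied in~\cite{THZ}. We know of no earlier matching bounds at any fixed degree $\Delta\geq 3$. On the algorithmic side, supports of bounded radius are used for \spca{} in~\cite{IP}, and our analysis is of Alon--Boppana type; see~\cite{J,ST} for related bounds with non-negative weights. Lowering the degree of a hard instance by random copying goes back to Trevisan~\cite{T}. The covariance class also needs a one-sided analogue of Friedman's theorem~\cite{F} for a random graph with a growing number of vertex types. We prove it with the polynomial method of Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTV}.

\medskip
{\bf Notation.}
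Let $q=\Delta-1$, so $\rho=2\sqrt q$. Implied constants may depend on $\Delta$. We write $\lambda_1$ for the largest eigenvalue, $\|\cdot\|$ for the Euclidean or spectral norm, and $S_U$ for the principal submatrix on $U$. The indicator vector of a vertex set $U$ is $\one_U$, and $e(U)$ is the number of edges inside $U$. A loop is one edge and adds $2$ to its diagonal entry of the adjacency matrix.

\section{Reduction from \sse}

\begin{center}
\fbox{\begin{minipage}{0.82\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] $\sse(\eta)$ (small-set expansion, search form), $0<\eta<1/2$
\item[Input:] Symmetric stochastic $P\in\mathbb R^{n\times n}$ whose entries are multiples of $1/d$, with $d$ in unary; size $k$.
\item[Promise:] Some $k$-set $T$ has $\one_T\T P\one_T\ge(1-\eta)k$.
\item[Goal:] Find a $k$-set $T$ with $\one_T\T P\one_T>\eta k$.
\end{description}
\end{minipage}}
\end{center}
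The Small-Set Expansion Hypothesis~\cite{RS} concerns random walk matrices $P$ of regular graphs. It says that for each $\eta$ there is a $\delta>0$ such that, with $k=\delta n$, it is NP-hard to distinguish inputs that satisfy the promise from inputs in which no set meets the goal. If it holds and NP$\ne$RP, then no $\sse(\eta)$ has a randomized polynomial algorithm.

We turn $P$ into a $\Delta$-regular multigraph $H$. Let $R=P^2$, whose eigenvalues lie in $[0,1]$. Let $L=L_0N$, where $L_0=2d^2$ and $N$ is a large integer. On the vertex set $\{1,\ldots,n\}$, put $\Delta LR_{uv}$ parallel edges between $u\ne v$ and $\Delta LR_{uu}/2$ loops at $u$. Every edge has two \emph{ends}, and there are $\Delta L$ ends at each $u$. Now split $u$ into a \emph{cloud} of $L$ vertices by dealing out its ends uniformly at random, $\Delta$ to each vertex. Do this independently for each $u$. The result is $H$, and $A$ is its adjacency matrix. The edges and the clouds they join are fixed in advance; only the dealing is random.

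The \emph{profile} of a vertex set $W$ of $H$ is the vector $\xx\in[0,1]^n$ in which $x_u$ is the fraction of cloud $u$ that lies in $W$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$, uniformly over all $P$ with $(nd)^4\le N$.

We need three lemmas. The first takes the place of the edge-count bound used in~\cite{M}. It shows that a spectral radius above $\rho$ forces a subgraph with more edges than vertices.

\begin{lemma}[fractional form of a bound of Hayes~\cite{H}]\label{lem:hayes}
If a graph has maximum degree at most $\Delta$ and $a=\max_{Z\neq\emptyset} e(Z)/|Z|$, then its spectral radius is at most $2\sqrt{a(\Delta-a)}$.
\end{lemma}
\begin{proof}
Let $\vv\ge0$ be a unit top eigenvector, and let $b=\sum_{ij}\min(v_i^2,v_j^2)$, summed over edges. Then $b=\int_0^\infty e(\{i:v_i^2>s\})\,ds\le a\le\Delta/2$. Also $\sum_{ij}\max(v_i^2,v_j^2)\le\Delta-b$. By Cauchy--Schwarz, $2\sum_{ij}v_iv_j\le2\sqrt{b(\Delta-b)}\le2\sqrt{a(\Delta-a)}$.
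\end{proof}

The second lemma traces large subgraphs of this kind back to $R$. Its constant $\theta$ must not depend on the fraction of $H$ that $W$ occupies, because $\delta$ is chosen after $\eta$.

\begin{lemma}\label{lem:profile}
For every $\gamma>0$ there is a $\theta=\theta(\Delta,\gamma)>0$ such that the following holds with high probability, for each fixed $\beta>0$. Every $W$ with $|W|\ge\beta L$ and $e(W)\ge(1+2\gamma)|W|$ has a profile satisfying $\xx\T R\xx\ge\theta\|\xx\|_1$.
\end{lemma}
\begin{proof}
Call $W$ \emph{rich} if each $Z\subseteq W$ meets at least $(1+\gamma)|Z|$ of the edges inside $W$. Put $\kappa=\gamma/(1+\gamma)$, $\theta_0=(2\ee^2\Delta)^{-1/\kappa}$ and $w_0=2\gamma\beta L/\Delta$. Fix a profile $\xx$ with $w=L\|\xx\|_1\ge w_0$ and $\xx\T R\xx\le\theta_0\|\xx\|_1$. We bound the probability that some rich set has this profile.

Let $W$ be such a set and $F$ the set of edges inside it, so $|F|\ge w$. Give each vertex of $W$ in cloud $u$ the height $\ln(1/x_u)$. Apply richness to the vertices of height above $s$, and integrate over $s\ge0$. The sum over $F$ of the larger endpoint height is then at least $1+\gamma$ times the total height of $W$. Equivalently,
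\begin{equation}\label{eq:rich}
\prod_{u:x_u>0}x_u^{-Lx_u}\le\prod_{uv\in F}\min(x_u,x_v)^{\kappa-1},
\end{equation}
where $u,v$ denote the clouds that an edge joins. This condition involves only $\xx$ and $F$, and not the dealing.

At most $\ee^w\prod_ux_u^{-Lx_u}$ sets have profile $\xx$. Ends are dealt without replacement, so a given one of these sets receives all the ends of a given $F$ with probability at most $\prod_{uv\in F}x_ux_v$. Thus, if $F$ satisfies~\eqref{eq:rich}, the probability that it lies inside some set of profile $\xx$ is at most $\ee^w\prod_{uv\in F}\omega_{uv}$, where $\omega_{uv}=x_ux_v^\kappa+x_vx_u^\kappa$. By Jensen's inequality, the sum of $\omega_{uv}$ over all edges is
\[
\Delta L\sum_{u,v}R_{uv}x_ux_v^\kappa\le\Delta L\|\xx\|_1\left(\frac{\xx\T R\xx}{\|\xx\|_1}\right)^{\kappa}\le\frac{w}{2\ee^2}.
\]
Summing over $F$, a rich set of profile $\xx$ exists with probability at most
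\[
\sum_{m\ge w}\frac{\ee^w}{m!}\Big(\frac{w}{2\ee^2}\Big)^m\le\sum_{m\ge w}2^{-m}\le2^{1-w_0}.
\]
There are $(L+1)^n$ profiles, and $n\le L^{1/4}$. So with high probability every rich set of size at least $w_0$ has $\xx\T R\xx>\theta_0\|\xx\|_1$.

Now let $W$ be as in the statement, and let $W'\subseteq W$ maximize $e(W')-(1+\gamma)|W'|$. By maximality $W'$ is rich. Also $\Delta|W'|/2\ge e(W')\ge\gamma|W|$, so $|W'|\ge 2\gamma|W|/\Delta\ge w_0$. The profile of $W$ dominates that of $W'$, so $\theta=2\gamma\theta_0/\Delta$ works.
\end{proof}

The third lemma lets us make $A$ positive definite with a shift only slightly larger than $\rho$, although $A$ may have many eigenvalues close to $+\Delta$.

\begin{lemma}\label{lem:least}
For each fixed $t\in(\rho,\Delta)$, with high probability $A+tI\succ0$.
\end{lemma}
\begin{proof}
For an integer $m\ge1$, consider the polynomial of degree at most $m$ given on $[-\Delta,\Delta]$ by
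\[
h(x)=\Pr\left[\mathrm{Bin}\Big(m,\frac{\Delta-x}{2\Delta}\Big)\ge m\,\frac{2\Delta+\rho+t}{4\Delta}\right]\in[0,1].
\]
Let $\zeta=\exp(-m(t-\rho)^2/(8\Delta^2))$. By Hoeffding's inequality, $h\le\zeta$ on $[-\rho,\Delta]$ and $h\ge1-\zeta$ on $[-\Delta,-t]$. So the probability of failure is at most $\Exp\tr h(A)/(1-\zeta)$. For now we fix $m$ and $P$, and let $N$ range over all integers $N\ge2m$.

\emph{Closed walks.} Write $h(\sqrt q(z+z^{-1}))=c_0+\sum_{j=1}^mc_j(z^j+z^{-j})$. The $c_j$ are Fourier coefficients of $h(\rho\cos\phi)$, so $|c_j|\le\zeta$. Let $\Gamma_j$ count the sequences of $j$ directed edges in which, cyclically, the head of each edge and the tail of the next are distinct ends at the same vertex of $H$. Write the eigenvalues of $A$ as $\sqrt q(z_i+z_i^{-1})$ with $z_i\in\mathbb C$. The Ihara--Bass formula~\cite{B} states that
\[
\Gamma_j=q^{j/2}\sum_i(z_i^j+z_i^{-j})+(q-1)\,nL\cdot[j\text{ is even}].
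\]
Therefore
\begin{equation}\label{eq:trace}
\tr h(A)=nL\nu_0+\sum_{j=1}^mc_jq^{-j/2}\Gamma_j,
\qquad \nu_0=c_0-(q-1)\sum_{j\ge2\text{ even}}c_jq^{-j/2},
\end{equation}
and $|\nu_0|\le2\zeta$.

Group the walks counted by $\Gamma_j$, $j\le m$, by their \emph{shape}. This is the isomorphism type of the walk on the subgraph it traces, with each vertex labelled by its cloud. Suppose a shape has $a$ edges and $b$ vertices. Its degrees $d_1,\ldots,d_b$ are at least $2$, so $b\le a\le m$. The number of ways to choose its distinct edges, with their directions, is a polynomial in $N$ of degree at most $a$. If the shape has $b_u$ vertices and $s_u$ ends in cloud $u$, the chosen ends are grouped as required with probability
\[
\prod_{i=1}^b(\Delta)_{d_i}\prod_u\frac{(L)_{b_u}}{(\Delta L)_{s_u}},
\]
where $(x)_s$ is the falling factorial and $\sum_us_u=2a$. Put $y=1/N$. The shape thus contributes to $\Exp\Gamma_j$ a rational function of $y$. Its numerator has degree at most $2a$ and is divisible by $y^{a-b}$. Its denominator divides
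\[
g(y)=\prod_{i=1}^{2m}\Big(1-\frac{iy}{\Delta L_0}\Big)^m.
\]
At $y=0$ only shapes with $a=b$ survive. These go round a single cycle, whose length $i$ divides $j$. A cycle through clouds $u_1,\ldots,u_i$ contributes $\prod_{s=1}^i(\Delta LR_{u_su_{s+1}})\cdot(q/(\Delta L))^i$ in the limit, where $u_{i+1}=u_1$. Hence
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\Exp\Gamma_j=\sum_{i\mid j}q^i\tr R^i.
\end{equation}

\emph{The first-order term.} Let $\nu_1=\sum_{j=1}^mc_jq^{-j/2}\lim_N\Exp\Gamma_j$. The proper divisors in~\eqref{eq:limit} add up to at most $2nq^{j/2}$, so they contribute at most $2nm\zeta$ to $|\nu_1|$. The terms $i=j$ contribute $\sum_{j=1}^mc_jz^j$ for each eigenvalue $\pi$ of $R$, where $z=\sqrt q\,\pi\in[0,\sqrt q]$. If $z\le1$, this is at most $m\zeta$ in absolute value. If $z>1$, it equals
\[
h\big(\sqrt q(z+z^{-1})\big)-c_0-\sum_{j=1}^mc_jz^{-j}.
\]
The argument of $h$ lies in $[\rho,\Delta]$, so this is at most $(m+2)\zeta$ in absolute value. Thus $|\nu_1|\le n(3m+2)\zeta$.

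\emph{The remainder.} By~\eqref{eq:trace}, $\Exp\tr h(A)/(nL)=\Psi(1/N)$, where $\Psi=p/g$ and $p$ is a polynomial of degree at most $2m^2+2m+1\le K=5m^2$. Moreover $\Psi(0)=\nu_0$ and $\Psi'(0)=\nu_1/(nL_0)$. On $\mathcal J=[0,1/(4K^2)]$ we have $1/2\le g\le1$, $|g'|\le4m^3$ and $|g''|\le16m^6$. Since $0\le h\le1$ on the spectrum of $A$, we have $|p(1/N)|\le1$ whenever $1/N\in\mathcal J$. Every point of $\mathcal J$ is within $1/(16K^4)$ of such a point.

Markov's inequality for polynomials says that $\max_{\mathcal J}|f'|\le8K^4\max_{\mathcal J}|f|$ when $\deg f\le K$. It gives $\max_{\mathcal J}|p|\le1+\frac12\max_{\mathcal J}|p|$. So on $\mathcal J$ we have $|p|\le2$, $|p'|\le16K^4$ and $|p''|\le128K^8$, and therefore $|\Psi''|=O(m^{16})$. By Taylor's theorem, for $N\ge4K^2$,
\[
\Exp\tr h(A)\le2nL\zeta+n(3m+2)\zeta+O(nL_0m^{16}/N).
\]
Finally, given a large $N\ge(nd)^4$, choose $m=O(\log N)$ with $\zeta\le N^{-2}$. Since $nL_0\le2\sqrt N$, the right side tends to $0$.
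\end{proof}

Call a vertex of $H$ \emph{defective} if it lies on a loop or a multiple edge. Each of the $n\Delta L/2$ edges is a loop of $H$ with probability $O(1/L)$. At most $n(\Delta L)^2$ pairs of ends share a cloud, and each pair starts a double edge with probability $O(1/L^2)$. So the expected number of defective vertices is $O(n)$. For fixed $\beta>0$, with high probability there are at most $\beta L$ of them.

\section{Inapproximability of \spca}

Some optimal support is always connected in the graph of $S$. A matrix of degree $2$ has only $O(n^2)$ connected supports, so \spca{} is easy for it. We begin by showing that degree $3$ is already hard if P$\ne$NP. The first step of the proof is a sparse version of the use of the all-ones matrix in~\cite{CPR}.

\begin{theorem}[No PTAS at degree three]\label{thm:ptas}
There is an $\epsilon_0>0$ such that, unless P=NP, \spca{} has no polynomial $(1-\epsilon_0)$-approximation on positive semidefinite matrices of degree $3$.
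\end{theorem}
\begin{proof}
We use one perturbation bound twice. Let the symmetric matrix $M$ have top eigenspace $V$, with all other eigenvalues at least $g$ lower. Let $B$ be symmetric with $\|B\|\le b\le g/4$, and let $\nu$ be the maximum of $\vv\T B\vv$ over unit $\vv\in V$. Then
\begin{equation}\label{eq:pert}
0\le\lambda_1(M+B)-\lambda_1(M)-\nu\le2b^2/g.
\end{equation}
The lower bound is immediate. For the upper bound, a unit vector at distance $s$ from $V$ has value at most $\lambda_1(M)+\nu-(g-2b)s^2+2bs$.

There is a rational $c\in(0,1)$ for which the following is NP-hard~\cite{CC}. Given $k$ and an $n$-vertex graph of maximum degree $3$, decide whether its independence number is at least $k$ or at most $(1-c)k$. The independence number is at least $n/4$, so assume $n/4\le k\le n$. In the second case every $k$-set $T$ has $e(T)\ge ck$.

Let $F$ be the adjacency matrix of this graph and let $\sigma=c/74$. A power of an explicit expander~\cite{A} gives a symmetric matrix $E$ of constant degree with $\|E-\one\one\T/n\|\le\sigma^2$. Put $S_0=E-\sigma F$. On each $k$-set $T$, apply~\eqref{eq:pert} to the restrictions of $\one\one\T/n$ and $-\sigma F$, with $g=1/4$, $b=3\sigma$ and $\nu=-2\sigma e(T)/k$. In the two cases we get
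\[
\opt(S_0,k)\ge k/n-\sigma^2\qquad\text{and}\qquad\opt(S_0,k)\le k/n-2c\sigma+73\sigma^2.
\]
These bounds differ by $c\sigma$. Also $\|S_0\|\le2$, and the degree of $S_0$ is at most a constant $D\ge3$.

Next replace each index $i$ by a $D$-cycle with edges of integer weight $\Lambda$. Put each off-diagonal non-zero $(S_0)_{ij}$ on one edge between cycles $i$ and $j$, using each vertex at most once. Put $(S_0)_{ii}$ on the diagonal at one vertex of cycle $i$. This gives a matrix $S_1=M+B$ of degree $3$, where $M$ holds the cycles and $\|B\|\le4$. Choose the constant $\Lambda$ so that $g=2\Lambda(1-\cos(\pi/D))\ge64D/(c\sigma)$.

A support of size $Dk$ contains a set $T$ of at most $k$ whole cycles. On this support, $M$ has eigenvalue $2\Lambda$ on the span of their indicators, and all its other eigenvalues are at most $2\Lambda-g$. On that span, the quadratic form of $B$ is $(S_0)_T/D$. If $T$ is empty, the value of the support is at most $2\Lambda-12$, which is not optimal. So~\eqref{eq:pert} gives
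\[
0\le\opt(S_1,Dk)-2\Lambda-\opt(S_0,k)/D\le c\sigma/(2D).
\]
The matrix $S_1+(2\Lambda+4)I$ is positive semidefinite. Its optimum is at most the constant $4\Lambda+8$, and the two cases are separated by the constant $c\sigma/(2D)$.
\end{proof}

To get the exact constants we use the graph $H$. Suppose one of the three classes has a polynomial $(\alpha,C)$-approximation $\mathcal A$ with $\alpha>\alpha^*$ and $C$ an integer. If $\mathcal A$ is randomized, we repeat each call and keep the best vector, so that its errors are negligible. Since $\alpha>\alpha^*$, there are $\epsilon\in(0,1)$ and a rational $t\in(\rho,\Delta)$ that satisfy the inequality for this class in the following table. The last column is the input we give to $\mathcal A$ for an induced subgraph $H'$ of $H$ with adjacency matrix $A'$.
\begin{center}
\begin{tabular}{lll}
graph & $\alpha(\Delta-\epsilon)\ge\rho+\epsilon$ & $S=A'$\\
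covariance & $\alpha(\Delta-\epsilon+t)-t\ge\rho+\epsilon$ & $S=A'+tI$\\
data & $\alpha(\Delta-\epsilon)^2\ge(\rho+\epsilon)^2$ & $X=A'$
\end{tabular}
\end{center}
Choose $\gamma\in(0,1/4]$ with $2\sqrt{(1+2\gamma)(\Delta-1-2\gamma)}<\rho+\epsilon$, and take $\theta$ from Lemma~\ref{lem:profile}. Set
\[
\beta=\frac{\epsilon}{8\Delta},\qquad C'=(\Delta+1)C+1,\qquad \eta=\min\Big(\frac{\epsilon}{4\Delta},\ \frac{\theta\beta}{9C'^2}\Big).
\]
Let $(P,k)$ be an instance of $\sse(\eta)$. The case $k=1$ is trivial, so let $k\ge2$. Build $H$ with $N$ a large constant multiple of $(nd)^4$. With probability at least $0.9$, the conclusions of Lemmas~\ref{lem:profile} and~\ref{lem:least} hold and at most $\beta L$ vertices are defective. Assume this from now on.

Let $r=kL$. Start with $W=\emptyset$ and repeat the following while $|W|<\beta r$.
\begin{enumerate}\itemsep0pt
\item Delete $W$ and the defective vertices from $H$, to get a simple graph $H'$.
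\item Run $\mathcal A$ with sparsity $r$ on the input for $H'$. Let $U$ be the support of its output $\vv$, together with the neighbors of this support in $H'$.
\item Find a non-empty $Z\subseteq U$ maximizing $e(Z)/|Z|$, which takes polynomial time~\cite{G}. Add $Z$ to $W$.
\end{enumerate}
There are at most $r$ rounds. Each input belongs to its class; for the covariance class this is Lemma~\ref{lem:least}.

Let $Y$ be the union of the clouds over the promised set $T$, so $|Y|=r$. By Cauchy--Schwarz,
\[
\one_Y\T A\one_Y=\Delta L\|P\one_T\|^2\ge\Delta L\,(\one_T\T P\one_T)^2/k\ge(1-2\eta)\Delta r.
\]
Step 1 deletes at most $2\beta r$ vertices, and each deletion lowers the left side by at most $2\Delta$. So in every round some $r$-sparse unit vector has value at least $(1-2\eta-4\beta)\Delta\ge\Delta-\epsilon$ for $A'$. It has value at least $\Delta-\epsilon+t$ for $A'+tI$, and at least $(\Delta-\epsilon)^2$ for $A'^2$. In each class the table now gives $\|A'\vv\|\ge\rho+\epsilon$. Both $\vv$ and $A'\vv$ are supported in $U$, so $\lambda_1(A'_U)=\|A'_U\|\ge\rho+\epsilon$. By Lemma~\ref{lem:hayes}, $e(Z)\ge(1+2\gamma)|Z|$.

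The sets $Z$ are disjoint, and each has size at most $(\Delta+1)Cr$. The final $W$ therefore has $\beta r\le|W|\le C'r$ and $e(W)\ge(1+2\gamma)|W|$. Let $\xx$ be its profile and let $\yy=P\xx$. Both lie in $[0,1]^n$ and have $\ell_1$-norm at most $C'k$. Let $T_1$ index the $\min(n,C'k)$ largest entries of $P\yy$, and let $T_2$ do the same for $P\one_{T_1}$. With $T_0=T_1\cup T_2$, Lemma~\ref{lem:profile} gives
\[
\theta\beta k\le\xx\T P\yy\le\one_{T_1}\T P\yy\le\one_{T_1}\T P\one_{T_2}\le\one_{T_0}\T P\one_{T_0}.
\]
Since $k\le|T_0|\le2C'k$, a random $k$-subset of $T_0$ contains any given one or two of its elements with probability at least $1/(8C'^2)$. The expected value of its quadratic form is thus at least $\theta\beta k/(8C'^2)>\eta k$. The method of conditional expectations finds a $k$-subset that is at least this good. We have proved the following.

\begin{theorem}[Beating the threshold solves \sse]\label{thm:main}
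Fix $\Delta\ge3$, one of the three classes, $\alpha>\alpha^*$ and $C\ge1$. A randomized polynomial $(\alpha,C)$-approximation for this class gives a randomized polynomial algorithm for $\sse(\eta)$, for some $\eta>0$. In the graph class, the approximation need only work on adjacency matrices of simple graphs.
\end{theorem}

\section{Tightness of the Thresholds}

Fix a radius $\ell\ge1$. Let $\omega=q$ for the graph and covariance classes, and $\omega=q^2$ for the data class. A ball of radius $\ell$ in the graph of $S$ has at most $3\omega^\ell$ vertices. (For the data class, count the vertices within distance $2\ell$ in the bipartite graph of $X$.) \emph{Local search} lists the $O(n)$ connected sets with at most $\min(r,3\omega^\ell)$ vertices, and returns the top eigenvector of the best one. All our ratios have slack, so eigenvectors are needed only to constant relative accuracy in value.

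\begin{theorem}[Local search reaches the threshold]\label{thm:local}
In each class and for each $\alpha<\alpha^*$, local search with a large enough constant $\ell$ is an $\alpha$-approximation. For fixed $M\ge2$, the same holds for each $\alpha<2\sqrt{M-1}/M$ on adjacency matrices of degree at most $\Delta$ with $\opt\le M$.
\end{theorem}
\begin{proof}
Let $B$ be the principal submatrix on an optimal support and let $\lambda=\lambda_1(B)=\opt$. Assume $\lambda>0$, and let $\mu\in(0,\lambda]$ be the value found. Let $B^{(i)}$ be the restriction of $B$ to the ball of radius $\ell$ about $i$ in the graph of $B$. This ball is on the list. So the spectrum of $B^{(i)}$ lies in $[a,\mu]$, where $a=-\mu$ in the graph class (by Perron--Frobenius) and $a=0$ otherwise. Let
\[
f(x)=\mathcal T_\ell\Big(\frac{2x-a-\mu}{\mu-a}\Big),
\]
where $\mathcal T_\ell$ is the Chebyshev polynomial. Then $|f|\le1$ on $[a,\mu]$. Walks of length at most $\ell$ from $i$ stay in the ball, so column $i$ of $f(B)$ is column $i$ of $f(B^{(i)})$, padded with zeros. It has Euclidean norm at most $1$ and at most $3\omega^\ell$ non-zeros. The spectral norm of a symmetric matrix is at most the largest $\ell_1$-norm of a column, and so $f(\lambda)\le\sqrt{3\omega^\ell}$.

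Define $z\ge1$ by $(z+z^{-1})/2=(2\lambda-a-\mu)/(\mu-a)$. Then $f(\lambda)\ge z^\ell/2$, which gives $z\le12^{1/(2\ell)}\sqrt\omega$. The ratio achieved is
\[
\frac\mu\lambda=\frac{2z}{z^2+1}\quad\text{if }a=-\mu,\qquad\qquad\frac\mu\lambda=\frac{4z}{(z+1)^2}\quad\text{if }a=0.
\]
Both expressions decrease in $z$, and $z=\sqrt\omega$ gives $\alpha^*$ in each class. This proves the first claim.

For the second claim, let $D$ be the diagonal matrix of degrees of $B$, and let $B_j$ count the non-backtracking walks of length $j$ between pairs of vertices. We have $B_0=I$, $B_1=B$, $B_2=B^2-D$, and $B_j=B_{j-1}B-B_{j-2}(D-I)$ for $j\ge3$. So for small $u$,
\[
\sum_{j\ge0}u^jB_j=(1-u^2)\big(I-uB+u^2(D-I)\big)^{-1}.
\]
Let $0<u<1/(M-1)$. Since $D\succeq B$ and $B\preceq MI$, the matrix being inverted is at least $(1-u)(1+u-uM)I\succ0$. The series has non-negative coefficients, so by Pringsheim's theorem the identity holds throughout this range.

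Let $\xx\ge0$ be a unit top eigenvector of $B$. The column norms of $f(B)$ give $\sum_{i,j}x_ix_jf(B)_{ij}^2\le\sum_{i,j}x_j^2f(B)_{ij}^2\le1$. By Cauchy--Schwarz,
\[
f(\lambda)^2=(\xx\T f(B)\xx)^2\le\sum_{\mathrm{dist}(i,j)\le\ell}x_ix_j\le\sum_{j\le\ell}\xx\T B_j\xx\le u^{-\ell}\,\frac{1+u}{1+u-uM}.
\]
Take $u$ close to $1/(M-1)$ and then $\ell$ large. The resulting upper bound on $z$ is arbitrarily close to $\sqrt{M-1}$, which gives the second claim.
\end{proof}

On graphs, then, local search beats $\rho/\Delta$ unless $\opt$ is close to $\Delta$. An algorithm for \sse{} handles that case. We use the standard device of powering and truncating a random walk~\cite{ABS,RSc}.

\begin{theorem}[Solving \sse{} beats the threshold]\label{thm:converse}
Suppose some $\sse(\eta)$ has a randomized polynomial algorithm. Then for each $\Delta\ge3$ there are $\alpha>\rho/\Delta$ and $C$ such that \spca{} has a randomized polynomial $(\alpha,C)$-approximation on adjacency matrices of degree at most $\Delta$.
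\end{theorem}
\begin{proof}
Choose an integer $s$ with $(\eta/2)^{1/(2s)}\ge0.995$, and $\tau>0$ with $\sqrt{2\tau/\eta}\le0.005$. Choose $\phi>0$ so small that $(1-\phi)^{2s}\ge1-\eta$ and $M=\Delta\sqrt{1-\phi^2}>2$. Let $S$ be the $n\times n$ input. We return the better of local search and the vector constructed below. If $\opt\le M$, Theorem~\ref{thm:local} suffices, because $2\sqrt{M-1}/M>\rho/\Delta$.

Suppose $\opt>M$ and put $Q=S/\Delta$. Lemma~\ref{lem:hayes}, applied to an optimal support, gives a non-empty set $T$ with $|T|\le r$ and $\one_T\T Q\one_T\ge(1-\phi)|T|$. By Jensen's inequality over the spectrum of $Q$, $\one_T\T Q^{2s}\one_T\ge(1-\eta)|T|$. Take $J=\lceil2n/\eta\rceil$ copies of the vertex set, and define the symmetric stochastic matrix
\[
P=I_J\otimes Q^{2s}+\tfrac1J\one_{J\times J}\otimes\mathrm{diag}(\one-Q^{2s}\one).
\]
Its entries are multiples of $1/(J\Delta^{2s})$. Run the \sse{} algorithm on $P$ for every $k\le\min(r,n)$. The promise holds for $k=|T|$, and the second term of $P$ contributes at most $k^2/J\le\eta k/2$ on any $k$-set. So the returned set meets one of the copies in a set $T'$ with $|T'|\le r$ and $\|Q^s\one_{T'}\|^2>\eta|T'|/2$.

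Let $\yy_j=Q^j\one_{T'}$. For some $j<s$ we have $\|Q\yy_j\|\ge0.995\|\yy_j\|$. Also $\|\yy_j\|^2\ge\|\yy_s\|^2>\eta|T'|/2$ and $\|\yy_j\|_1\le|T'|$. Obtain $\yy$ from $\yy_j$ by zeroing the entries below $\tau$. Then $\|\yy\|_0\le r/\tau$ and $\|\yy_j-\yy\|^2\le\tau|T'|\le(2\tau/\eta)\|\yy_j\|^2$. Hence $\|Q\yy\|\ge0.99\|\yy_j\|\ge0.99\|\yy\|$. The support of $\yy$ and its neighbors form a set $U$ with $|U|\le(\Delta+1)r/\tau$ and $\lambda_1(S_U)\ge0.99\Delta\ge0.99\,\opt$. We use the top eigenvector of $S_U$, and note that $0.99>\rho/\Delta$.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:local} and~\ref{thm:converse} together give the following.

\begin{corollary}[Sharp thresholds for \spca]
Let $\Delta\ge3$.
\begin{enumerate}\itemsep0pt
\item[(i)] Assume the Small-Set Expansion Hypothesis and NP$\ne$RP. In each of the three classes, \spca{} has a polynomial $\alpha$-approximation for every $\alpha<\alpha^*$. It has none for any $\alpha>\alpha^*$, even with randomness and $Cr$ non-zeros for any constant $C$.
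\item[(ii)] Unconditionally, adjacency matrices of degree at most $\Delta$ have a randomized polynomial $(\alpha,C)$-approximation for some $\alpha>2\sqrt{\Delta-1}/\Delta$ and some $C$ if and only if some $\sse(\eta)$ has a randomized polynomial algorithm.
\end{enumerate}
\end{corollary}

{\small
\begin{thebibliography}{99}\itemsep0pt
\bibitem{A} N.~Alon. Explicit expanders of every degree and size. \emph{Combinatorica}, 41, 2021.
\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. In \emph{FOCS}, 2010.
\bibitem{B} H.~Bass. The Ihara--Selberg zeta function of a tree lattice. \emph{Internat. J. Math.}, 3, 1992.
\bibitem{CPR} S.~O. Chan, D.~Papailiopoulos, and A.~Rubinstein. On the approximability of sparse PCA. In \emph{COLT}, 2016. arXiv:1507.05950.
\bibitem{CGTV} C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.
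\bibitem{CC} M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoret. Comput. Sci.}, 354, 2006.
\bibitem{F} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{G} A.~V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
\bibitem{H} T.~P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In \emph{FOCS}, 2006.
\bibitem{IP} G.~Iakovidis and A.~Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.
\bibitem{J} Z.~Jiang. On spectral radii of unraveled balls. arXiv:1710.06719, 2017.
\bibitem{M} M.~Magdon-Ismail. NP-hardness and inapproximability of sparse PCA. arXiv:1502.05675, 2015.
\bibitem{RSc} P.~Raghavendra and T.~Schramm. Gap amplification for small-set expansion via random walks. In \emph{APPROX}, 2014.
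\bibitem{RS} P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{STOC}, 2010.
\bibitem{ST} N.~Srivastava and L.~Trevisan. An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. arXiv:1707.06364, 2017.
\bibitem{THZ} R.~Tang, Y.~Han, and A.~R. Zhang. From reverse detection--estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966, 2026.
\bibitem{T} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{STOC}, 2001.
\end{thebibliography}
}

\end{document}
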